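# Failure of strong convergence of the two-step self-adaptive algorithm for linear split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that applying the self-adaptive step size of López *et al.* to two constraints in turn can destroy strong convergence even for a consistent linear system. For every relaxation sequence bounded away from 0 and 4 and every $\varepsilon\in(0,1)$, we construct two compact linear equations in a Hilbert space whose unique solution satisfies a source condition. On this system the two-step algorithm without anchor converges weakly, but its error never falls below $1-\varepsilon$ times the initial error. Its Cesàro means do not converge strongly either. Consequently, summable anchoring coefficients do not ensure strong convergence of the algorithm of Tang and Chang, even for linear problems. We also prove that a logarithmically growing cap on the step sizes restores strong convergence for consistent linear systems.

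**MSC:** 47J25; 65J10; 90C25

**Keywords:** split feasibility problem; two-step iterative algorithm; self-adaptive step size; Landweber–Kaczmarz method; strong convergence

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets. The split feasibility problem of Censor and Elfving [1] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] takes projected gradient steps for $f(x)=\frac12\|(I-P_Q)Ax\|^2$, with step sizes restricted by $\|A\|$. López *et al.* [3] removed this restriction by using $\rho_nf(x_n)/\|\nabla f(x_n)\|^2$, a step size of Polyak type [4]. The usual assumption on the relaxation parameters is

$$\delta\le\rho_n\le4-\delta\quad\text{for some }\delta>0. \tag{1.2}$$

Following He and Zhao [5], Tang and Chang [6] added an anchor $u$ to obtain strong convergence. They treated two constraints, giving each its own step size:

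$$\begin{cases}y_n=\beta_nu+(1-\beta_n)\big(x_n-\tau_n\nabla f(x_n)\big),\\ x_{n+1}=S\big(\alpha_nu+(1-\alpha_n)(y_n-\xi_n\nabla g(y_n))\big),\end{cases} \tag{1.3}$$

$$\tau_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad \xi_n=\frac{\rho_ng(y_n)}{\|\nabla g(y_n)\|^2}. \tag{1.4}$$

Here $f(x)=\frac12\|(I-T_1)Ax\|^2$, $g(x)=\frac12\|(I-T_2)Ax\|^2$, and $S,T_1,T_2$ are firmly nonexpansive. Their theorem assumes, among other things, that $\sum\beta_n=\infty$.

For general convex sets the need for an anchor is explained by Hundal's example [7]; see also [8, 9]. That example is nonlinear. We ask whether the anchor is needed for a consistent linear system

$$A_1x=b_1,\qquad A_2x=b_2, \tag{1.5}$$

where $A_i:H\to K_i$ are bounded. This is the case $S=I$, $A=(A_1,A_2)$, with $T_1$ and $T_2$ the projections onto $\{b_1\}\times K_2$ and $K_1\times\{b_2\}$. Then $f(x)=\frac12\|A_1x-b_1\|^2$ and $g(x)=\frac12\|A_2x-b_2\|^2$, and (1.3) without anchor reads

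$$y_n=x_n-\tau_nA_1^*(A_1x_n-b_1),\qquad x_{n+1}=y_n-\xi_nA_2^*(A_2y_n-b_2). \tag{1.6}$$

For $\rho_n=1$ this is the cyclic subgradient projection method [10] for $f\le0$, $g\le0$. For $\rho_n=2$ it is the Landweber–Kaczmarz method with minimal error steps.

The known linear theory suggests that (1.6) should converge strongly. Projections onto finitely many subspaces do so in cyclic order [11], and in any order in which each subspace recurs with bounded gaps [12]. The minimal error method does so for one equation [13]. Methods of Landweber–Kaczmarz type do so for several equations when the step sizes are bounded or truncated [14, 15]. The counterexamples of Paszkiewicz [16] and Kopecká and Müller [17] concern five and three subspaces, respectively, visited in a very irregular order. To our knowledge, it has not been decided whether the bound on the step sizes is needed in cyclic order.

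We prove that it cannot be dropped. For every sequence satisfying (1.2), the iteration (1.4), (1.6) fails to converge strongly on some consistent system with compact $A_1,A_2$ (Theorem 3.1). Thus self-adaptivity and the use of two steps, each harmless by itself on linear problems, are not harmless together. Theorem 3.3 gives a sufficient condition for strong convergence that allows unbounded step sizes.

The proof has three stages. If an equation could be repeated at will, the steps could turn the error vector with almost no loss of length. This stage uses a device from [16, 17], in the form given in [18]. We then reproduce such a motion in strictly alternating order. Finally we join infinitely many of these motions and recover two fixed compact operators from the resulting Gram matrix. Describing an orbit by its Gram matrix is familiar from performance estimation [19]. The last two stages are the new part of the argument.

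## 2 Preliminaries and lemmas

All spaces are real, and a positive operator is a bounded self-adjoint positive semidefinite one. We write $P_Z$ for the orthogonal projection onto $Z$, and $v\otimes v$ for the operator $x\mapsto\langle x,v\rangle v$. For any sequence of points under discussion, $d_k$ denotes the $k$th point minus the next one. The $k$th point is the *base point* of step $k$.

Fix a sequence satisfying (1.2), and put $\kappa_k=2/\rho_{\lfloor k/2\rfloor}$. Then

$$\delta/2\le1/\kappa_k\le2-\delta/2. \tag{2.1}$$

If $D$ is positive and $Dz\ne0$, the *$D$-step with parameter $\kappa$* is

$$z\longmapsto z-tDz,\qquad t=\frac{\langle Dz,z\rangle}{\kappa\|Dz\|^2}.$$

If $x^\dagger$ solves (1.5), the errors $z_{2n}=x_n-x^\dagger$ and $z_{2n+1}=y_n-x^\dagger$ of (1.4), (1.6) are obtained by alternating $A_1^*A_1$-steps and $A_2^*A_2$-steps with parameters $\kappa_k$. They satisfy

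$$\langle d_k,z_k\rangle=\kappa_k\|d_k\|^2. \tag{2.2}$$

Conversely, if (2.2) holds, $d_k\neq0$, and $Dz_k$ is a positive multiple of $d_k$, then $z_{k+1}$ is the result of the $D$-step from $z_k$ with parameter $\kappa_k$.

Given points $z_k$, we call a set of step indices *triangular* if it can be divided into a finite or infinite sequence of finite classes $\mathcal C_1,\mathcal C_2,\dots$, with weights $c_k>0$, such that:

- **(T1)** $\langle d_k,z_l\rangle=0$ whenever $k$ belongs to an earlier class than $l$;
- **(T2)** on each class, the matrix $(c_k\langle d_k,z_l\rangle)_{k,l}$ is symmetric and positive definite.

We also need orbits that do not alternate. Fix an integer $a\ge0$. A *word* is a finite sequence $\ell_0,\dots,\ell_{N-1}$ of the letters $\mathrm o$ (outer) and $\mathrm i$ (inner), with $\ell_0=\mathrm o$. Define positions by $\pi(0)=a$ and

$$\pi(k+1)=\begin{cases}\pi(k)+1,&\ell_{k+1}\ne\ell_k,\\ \pi(k)+2,&\ell_{k+1}=\ell_k.\end{cases}$$

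Step $k$ receives the parameter $\hat\kappa_k=\kappa_{\pi(k)}$. This leaves one vacant position between any two equal consecutive letters. Given positive operators $D_{\mathrm o},D_{\mathrm i}$, the *orbit* of the word uses a $D_{\ell_k}$-step with parameter $\hat\kappa_k$ at step $k$. Since $\hat\kappa_k$ depends only on $\ell_0,\dots,\ell_k$, a word and its orbit can be built letter by letter.

**Lemma 2.1** *Let $u_0,u_1,\dots$ be generated by $D$-steps with parameters satisfying (2.1) and step sizes $t_k$. Then $\|u_k\|$ decreases, and*

$$t_k\ge\frac{\delta}{2\|D\|},\qquad \sum_kt_k\langle Du_k,u_k\rangle\le\frac2\delta\|u_0\|^2.$$

*If $\|u_0\|\le1$ and $\Theta>0$, then after finitely many steps, possibly none, of total step size less than $\Theta$, one reaches a point $u$ with $\langle Du,u\rangle\le2/(\delta\Theta)$.*

*Proof* The inequalities follow from $\|Du\|^2\le\|D\|\langle Du,u\rangle$ and

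$$\|u_{k+1}\|^2=\|u_k\|^2-(2-1/\kappa)\,t_k\langle Du_k,u_k\rangle,$$

where $\kappa$ is the parameter of the step. For the last assertion, continue as long as $\langle Du_k,u_k\rangle>2/(\delta\Theta)$. The sum of the step sizes then stays below $\Theta$. As these are bounded below, the process stops. □

**Lemma 2.2** *For every $\eta\in(0,1)$ there are a finite-dimensional space $X$, a plane $W\subset X$, a unit vector $e\in W$, a positive operator $D_{\mathrm o}$, and a word with the following property. With $D_{\mathrm i}=I-P_W$, the orbit of the word from $e$ is well defined and ends within distance $\eta$ of $-e$.*

*Proof* Let $e,e'$ be an orthonormal basis of $W$, and put

$$h_j=\cos(j\pi/m)e+\sin(j\pi/m)e',\qquad 1\le j\le m.$$

Then $P_{\mathbb Rh_m}\cdots P_{\mathbb Rh_1}e=-\cos^m(\pi/m)e$. Fix $m$ so large that this vector is within $\eta/3$ of $-e$.

Let $X=W\oplus\mathbb R^m$, and let $q_1,\dots,q_m$ be the standard basis of $\mathbb R^m$. As in [18], we use the nested subspaces

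$$Z_j=\operatorname{span}\{h_i+s_iq_i:i\le j\},$$

with $s_1,\dots,s_m>0$ chosen successively. If $s_j=0$, the spanning vectors are independent and $Z_j\cap W=\mathbb Rh_j$. By von Neumann's theorem in finite dimension, some integer $r_j$ then satisfies

$$\|(P_WP_{Z_j})^{r_j}-P_{\mathbb Rh_j}\|<\eta/(3m).$$

By continuity this remains true for a small $s_j>0$. Hence the fixed finite product

$$(P_WP_{Z_m})^{r_m}\cdots(P_WP_{Z_1})^{r_1} \tag{2.3}$$

maps $e$ to within $2\eta/3$ of $-e$.

For $\Lambda>1$ put $D_{\mathrm o}=\sum_{j=1}^m\Lambda^{2j}(I-P_{Z_j})$. Since the subspaces are nested,

$$D_{\mathrm o}\ge\Lambda^{2j}(I-P_{Z_j}),\qquad \|P_{Z_j}D_{\mathrm o}\|\le m\Lambda^{2j-2}.$$

Apply Lemma 2.1 with $\Theta=\Lambda^{1-2j}$. From any $z$ in the unit ball, a run of outer steps reaches a point $u$ with

$$\|(I-P_{Z_j})u\|^2\le\frac{2}{\delta\Lambda},\qquad \|P_{Z_j}(u-z)\|\le\frac m\Lambda.$$

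Similarly, with $\Theta=\Lambda$, a run of inner steps reaches a point $u$ with $\|u-P_Wz\|^2\le2/(\delta\Lambda)$.

Replace each factor of (2.3) by the corresponding run. All points stay in the unit ball and projections are nonexpansive, so the errors add. Their sum is less than $\eta/3$ for large $\Lambda$. The first step actually taken is outer, because $D_{\mathrm i}e=0$. □

The next lemma makes the points independent and adds exact conditions at both ends.

**Lemma 2.3** *For every $\eta\in(0,1)$ there are a word $\ell_0,\dots,\ell_{N-1}$ ending in $\mathrm o$, linearly independent vectors $v_0,\dots,v_N$, and a unit vector $e$ such that:*

(a) *$\langle d_k,v_k\rangle=\hat\kappa_k\|d_k\|^2$ for $0\le k<N$;*

(b) *the inner indices form a triangular set with one class, and the outer indices form a triangular set with two classes, the first being $\{N-1\}$;*

(c) *$\langle d_k,v_0\rangle=\langle d_k,v_N\rangle=0$ for every inner $k$;*

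(d) *$\|v_0-e\|<\eta$ and $\|v_N+e\|<\eta$, and the number $\nu$ of indices with $\|v_k+e\|\ge\eta$ satisfies $a+2\nu\le\eta N$.*

*Proof* Apply Lemma 2.2 with $\eta/4$, and let $n$ be the length of the word obtained. On $\ell^2$, with basis $g_0,g_1,\dots$, define

$$Jg_k=2g_k+\tfrac12(g_{k-1}+g_{k+1}),\quad g_{-1}=0,\qquad \Pi=I-g_0\otimes g_0.$$

Then $I\le J\le3I$. On $X\oplus\ell^2\oplus\ell^2$ consider

$$\widehat D_{\mathrm o}=D_{\mathrm o}\oplus J\oplus J,\qquad \widehat D_{\mathrm i}=D_{\mathrm i}\oplus\Pi J\Pi\oplus0,\qquad v_0=(e,\sigma g_0,\sigma g_0).$$

Identify $e$ with $(e,0,0)$. Let $P$ be the projection onto $\ker\widehat D_{\mathrm i}$. Then $Pv_0=v_0$ and $\widehat D_{\mathrm i}\ge I-P$.

Run the same word from $v_0$ with these operators. By continuity, we can fix $\sigma>0$ so small that $\|v_0-e\|<\eta$ and $\|v_n+e\|<\eta/2$. Now append inner steps, obtaining $v_{n+1},v_{n+2},\dots$.

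Since the first step is outer, induction shows that the second component of $v_k$ lies in $\operatorname{span}(g_0,\dots,g_k)$ and has a nonzero $g_k$-coefficient. Thus every step is defined and the points are independent. With $c_k=1/t_k$, steps with the same letter $\ell$ satisfy

$$c_k\langle d_k,v_l\rangle=\langle\widehat D_\ell v_k,v_l\rangle.$$

This matrix is symmetric. It is positive definite by the description of the second components, since $J\ge I$, $\Pi J\Pi\ge\Pi$, and all inner indices are at least 1.

The appended steps preserve $p=Pv_n$, and $\|p+e\|<\eta/2$. By Lemma 2.1 they converge to $p$. We shall stop them at $v_{N-1}$ and add one outer step.

Let $L$ be the set of outer indices below $n$. The third component of $v_k$ is $\sigma\phi_k(J)g_0$, where the degree of the polynomial $\phi_k$ is the number of outer steps preceding $k$. Therefore the vectors $Pv_l$, $l\in L\cup\{n\}$, are independent. Choose biorthogonal vectors $p_l^*$ in their span. These do not depend on $N$. Fix $\theta>0$ with

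$$\sqrt{2\theta}<\eta/2,\qquad (2/\delta)\,\theta^2\|p_n^*\|^2<\theta.$$

Put $r=v_{N-1}-p$ and

$$d'=r-\sum_{l\in L}\langle r,v_l\rangle p_l^*+\theta p_n^*.$$

Then

$$\langle d',v_l\rangle=0\quad(l\in L),\qquad \langle d',v_{N-1}\rangle=\|r\|^2+\theta.$$

As $N\to\infty$ we have $r\to0$ and $d'\to\theta p_n^*$. Hence $\hat\kappa_{N-1}\|d'\|^2<\|r\|^2+\theta$ for large $N$.

Adjoin a unit vector $g$ orthogonal to the whole space, and choose $s>0$ so that $d_{N-1}=d'+sg$ satisfies

$$\hat\kappa_{N-1}\|d_{N-1}\|^2=\|r\|^2+\theta.$$

Set $v_N=v_{N-1}-d_{N-1}$. This gives (a) and (b), and the $g$-component preserves independence.

Both $v_0$ and $v_N$ are orthogonal to the range of $\widehat D_{\mathrm i}$, which proves (c). Finally, $\|d_{N-1}\|^2\le2(\|r\|^2+\theta)$, and $\nu$ stays bounded as $N\to\infty$. Thus (d) holds for large $N$. □

We now fill the vacant positions.

**Lemma 2.4** *Let $a\ge0$ be an integer and $\varepsilon\in(0,1)$. There are $b>a$, with $b-a$ odd, and linearly independent vectors $z_a,\dots,z_b$ such that:*

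(i) *(2.2) holds for $a\le k<b$;*

(ii) *the even indices in $[a,b)$ form a triangular set, and so do the odd indices;*

(iii) *$z_a\perp z_b$, and $d_k$ is orthogonal to both $z_a$ and $z_b$ whenever $k-a$ is odd;*

(iv) *$\|z_b\|\ge(1-\varepsilon)\|z_a\|$, and all but at most $\varepsilon b$ integers $k\in[0,b]$ satisfy $k\ge a$ and $\|z_k-z_b\|\le\varepsilon\|z_a\|$.*

*Proof* Take the data of Lemma 2.3 with a small $\eta$, and let $Y_{kl}=\langle v_k,v_l\rangle$. Apart from positive definiteness, conditions (a)–(c) say that the following linear forms in the symmetric matrix $Y$ vanish.

| Form | Indices | Last entry |
|---|---|---|
| $\langle d_l,v_l\rangle-\hat\kappa_l\Vert d_l\Vert^2$ | $0\le l<N$ | $Y_{l,l+1}$ |
| $c_k\langle d_k,v_l\rangle-c_l\langle d_l,v_k\rangle$ | $k<l<N-1$, $\ell_k=\ell_l$ | $Y_{k,l+1}$ |
| $\langle d_{N-1},v_k\rangle$ | $k<N-1$, $k$ outer | $Y_{k,N}$ |
| $\langle d_l,v_0\rangle$ | $l$ inner | $Y_{0,l+1}$ |
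| $\langle d_k,v_N\rangle$ | $k$ inner | $Y_{k,N}$ |

Here the entries $Y_{kl}$, $k\le l$, are ordered by increasing $l$ and, for equal $l$, by decreasing $k$. The third column gives the last entry with a nonzero coefficient. In the first row that coefficient is $2\hat\kappa_l-1>0$.

These last entries are all distinct. Indeed, write them as $Y_{k,l+1}$. The first three rows have $\ell_k=\ell_l$ and different pairs $(k,l)$. The fourth has $(\ell_k,\ell_l)=(\mathrm o,\mathrm i)$, and the fifth has $(\ell_k,\ell_l)=(\mathrm i,\mathrm o)$. The forms are therefore linearly independent.

Let $R=\{k:1\le k<N,\ \ell_{k-1}=\ell_k\}$. For $k\in R$ put $\lambda_k=\kappa_{\pi(k)-1}$, and take a new unit vector $w_k$ orthogonal to all the other vectors. For $\sigma>0$ and points $\tilde v_k$ still to be chosen in the span of $v_0,\dots,v_N$, define

$$v_k'=\tilde v_k+\lambda_k\sigma w_k,\qquad v_k''=\tilde v_k+(\lambda_k-1)\sigma w_k\qquad(k\in R).$$

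For $k\notin R$ put $v_k'=v_k''=\tilde v_k$. The old step $k$ now goes from $v_k''$ to $v_{k+1}'$. For $k\in R$, insert a step from $v_k'$ to $v_k''$ at position $\pi(k)-1$, and give it the letter opposite to $\ell_k$. We obtain an alternating sequence $z_a,\dots,z_b$ whose first and last steps are outer.

An inserted step has increment $\sigma w_k$, and $\langle\sigma w_k,v_k'\rangle=\lambda_k\sigma^2$. It therefore satisfies (2.2). Its increment is orthogonal to both endpoints and to every other base point with the same letter. We place the inserted steps, as one-element classes, before the old classes.

For the old steps, each tabulated form evaluated on the new sequence equals its value on the Gram matrix $\widetilde Y$ of the $\tilde v_k$, plus a constant times $\sigma^2$. Since the forms are independent, all these expressions vanish for some symmetric $\widetilde Y=Y+O(\sigma^2)$.

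For small $\sigma$ this matrix is positive definite. It is thus the Gram matrix of independent vectors $\tilde v_k$, which can be chosen to tend to $v_k$ as $\sigma\to0$. The new points are independent. The matrices in (T2) for the old classes are symmetric by construction and positive definite by continuity. This proves (i), (ii), and the assertion about $d_k$ in (iii).

By (d), the numbers $\|z_a\|^2$, $\|z_b\|^2$ and $-\langle z_a,z_b\rangle$ are all $1+O(\eta)$ when $\sigma$ is small. Add to every point one vector, orthogonal to all of them, of squared norm $-\langle z_a,z_b\rangle$. This preserves independence, all increments, and all products $\langle d_k,z_l\rangle$. It makes the endpoints orthogonal, with squared norms $2+O(\eta)$.

Each old point has produced at most two new ones. Hence, with at most $a+2\nu\le\eta b$ exceptions, the integers $k\in[0,b]$ satisfy $k\geq a$ and $\|z_k-z_b\|\le3\eta$. Taking $\eta$ small proves (iv). □

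The last lemma produces the operators.

**Lemma 2.5** *Suppose that $(z_k)_{k\ge0}$ satisfies (2.2) and has a biorthogonal sequence, and that each $z_k$ is orthogonal to all but finitely many $z_l$. Suppose also that the even indices and the odd indices are triangular sets. Then there are a Hilbert space $H$, vectors $\tilde z_k$ with dense span in $H$, and positive compact operators $B_0,B_1$ such that:*

(i) *$\tilde z_{k+1}$ is obtained from $\tilde z_k$ by the $B_{k\bmod2}$-step with parameter $\kappa_k$;*

(ii) *$\|\tilde z_k\|=\|z_k\|$ and $\|\tilde z_k-\tilde z_l\|\le2\|z_k-z_l\|$;*

(iii) *each $\tilde z_k$ is orthogonal to all but finitely many $\tilde z_l$;*

(iv) *each $\tilde z_k$ belongs to $\operatorname{ran}B_0^{1/2}+\operatorname{ran}B_1^{1/2}$.*

*Proof* Let $Y$ be the Gram matrix of $(z_k)$, let $(z_k^*)$ be biorthogonal to it, and put $\mu_k=2^{-k-1}\|z_k^*\|^{-2}$. For finitely supported real sequences $\zeta$,

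$$\sum_k\mu_k\zeta_k^2\le\zeta^{\mathsf T}Y\zeta. \tag{2.4}$$

*Step 1: correcting the Gram matrix.* For each parity separately, we shall choose numbers $s_1,s_2,\ldots>0$ successively and put $\gamma_k=s_mc_k$ for $k\in\mathcal C_m$. When $k$ and $l$ have the same parity and $k$ lies in an earlier class than $l$, define

$$E_{kl}=E_{lk}=\frac{\gamma_l\langle d_l,z_k\rangle}{\gamma_k-\gamma_l}.$$

All other entries of $E$ are zero. For indices of the same parity put

$$G_{kl}=\gamma_k\big(\langle d_k,z_l\rangle+E_{kl}\big).$$

By (T1), (T2) and the definition of $E$, the matrix $G$ is symmetric. Let $G_m$ be its restriction to the first $m$ classes. With the earlier choices fixed, as $s_m\to0$ we have

$$G_m=\begin{pmatrix}G_{m-1}&K\\K^{\mathsf T}&s_mM\end{pmatrix},\qquad K=O(s_m),$$

where $M$ is the positive definite matrix in (T2) for $\mathcal C_m$. The finitely many new entries of $E$ are also $O(s_m)$. For small $s_m$, the Schur complement

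$$\Sigma_m=s_mM-K^{\mathsf T}G_{m-1}^{-1}K$$

is at least $s_mM/2$. We may thus require that every $G_m$ be positive definite and that

$$|E_{kl}|\le2^{-k-l-2}\sqrt{\mu_k\mu_l}.$$

One more smallness condition is imposed in Step 2.

The Cauchy–Schwarz inequality and (2.4) give $|\zeta^{\mathsf T}E\zeta|\le\frac13\zeta^{\mathsf T}Y\zeta$. Therefore

$$\tfrac23Y\le Y+E\le\tfrac43Y. \tag{2.5}$$

Let $H$ be the closed span of vectors $\tilde z_k$ with Gram matrix $Y+E$, and put $\tilde d_k=\tilde z_k-\tilde z_{k+1}$.

The matrix $E$ vanishes on the diagonal and between indices of opposite parity. Hence (2.2) and the norms of all points and increments are unchanged, and

$$G_{kl}=\gamma_k\langle\tilde d_k,\tilde z_l\rangle\qquad(k\equiv l\bmod2).$$

Together with (2.5), this gives (ii). Each row of $Y$ and of $E$ has finitely many nonzero entries, which gives (iii).

*Step 2: interpolation.* Fix a parity $i$. Let $V_m$ be the operator from a Euclidean space to $H$ whose columns are $\gamma_k\tilde d_k$, for $k$ in the first $m$ classes. Then $B^{(m)}=V_mG_m^{-1}V_m^*$ is positive and has finite rank. For each such $k$, the vector $V_m^*\tilde z_k$ is the corresponding column of $G_m$. Thus

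$$B^{(m)}\tilde z_k=\gamma_k\tilde d_k.$$

Write $V_m=(V_{m-1},U)$. Block inversion gives

$$B^{(m)}-B^{(m-1)}=F\Sigma_m^{-1}F^*,\qquad F=U-V_{m-1}G_{m-1}^{-1}K.$$

Here $\|F\|=O(s_m)$ and $\|\Sigma_m^{-1}\|=O(1/s_m)$. Since $\|\tilde d_k\|=\|d_k\|$, the constants depend only on the original data and on $s_1,\dots,s_{m-1}$ for this parity. We can therefore also require in Step 1 that

$$\|B^{(m)}-B^{(m-1)}\|\le2^{-m}\qquad(m\ge2).$$

The norm limit $B_i'$ is positive and compact, and $B_i'\tilde z_k=\gamma_k\tilde d_k$ for all $k$ of parity $i$.

*Step 3: the range condition.* By (2.4) and (2.5), $(\tilde z_k)$ has a biorthogonal sequence $(\tilde z_k^*)$ in $H$. Put

$$B_i=B_i'+\sum_{l\not\equiv i\ (\mathrm{mod}\ 2)}2^{-l}\,\frac{\tilde z_l^*\otimes\tilde z_l^*}{\|\tilde z_l^*\|^2}.$$

The added operator is positive and compact, and it annihilates the points of parity $i$. Also $\tilde d_k\ne0$ by independence. The observation following (2.2) now gives (i).

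An inequality $B\ge c\,v\otimes v$ with $c>0$ implies $v\in\operatorname{ran}B^{1/2}$. To see this, note that $B^{1/2}x\mapsto\langle v,x\rangle$ is a well-defined bounded functional, and apply the Riesz theorem. So each $\tilde z_l^*$ lies in $\operatorname{ran}B_0^{1/2}$ or $\operatorname{ran}B_1^{1/2}$. Finally,

$$\tilde z_k=\sum_l\langle\tilde z_k,\tilde z_l\rangle\tilde z_l^*,$$

because the sum is finite and both sides have the same inner product with every $\tilde z_j$. This proves (iv). □

## 3 Main results

**Theorem 3.1** *Let $(\rho_n)$ satisfy (1.2), and let $\varepsilon\in(0,1)$. There are a separable Hilbert space $H$, compact linear operators $A_1,A_2$ on $H$, and a unit vector $x^\dagger$ such that, with $b_i=A_ix^\dagger$ and $x_0=0$, the following hold.*

(i) *The vector $x^\dagger$ is the unique solution of (1.5). It satisfies the source condition $x^\dagger\in\operatorname{ran}A_1^*+\operatorname{ran}A_2^*$.*

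(ii) *The iteration (1.4), (1.6) is well defined, and $x_n\rightharpoonup x^\dagger$.*

(iii) *$\|x_n-x^\dagger\|\ge1-\varepsilon$ for every $n$. In particular, no subsequence converges strongly.*

(iv) *The Cesàro means $\frac1{n+1}\sum_{j=0}^nx_j$ do not converge strongly.*

*Proof* Choose $\varepsilon_j\in(0,1)$ with $\prod_{j\geq0}(1-\varepsilon_j)\ge1-\varepsilon$. Starting from $a_0=0$, apply Lemma 2.4 with $a=a_j$ and $\varepsilon_j$, and call the resulting right endpoint $a_{j+1}$. We refer to these finite sequences as blocks.

The conclusions of that lemma are invariant under scaling and linear isometries. We can therefore place block $j$ in

$$\operatorname{span}(e_j,e_{j+1})\oplus F_j,$$

where $(e_j)$ is orthonormal and the finite-dimensional spaces $F_j$ are orthogonal to each other and to every $e_l$. We do so in such a way that its endpoints are $r_je_j$ and $r_{j+1}e_{j+1}$, with $r_0=1$ and $r_{j+1}\ge(1-\varepsilon_j)r_j$.

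The blocks then form one sequence $(z_k)$ satisfying (2.2). Since

$$\|z_{k+1}\|^2=\|z_k\|^2-(2\kappa_k-1)\|d_k\|^2,$$

its norms decrease, and

$$1-\varepsilon\le\|z_k\|\le1. \tag{3.1}$$

We check the remaining hypotheses of Lemma 2.5. Blocks whose numbers differ by at least two are orthogonal. The $F_j$-components of the interior points of block $j$ are independent, so these points have biorthogonal vectors in $F_j$. For the endpoint $r_je_j$, a biorthogonal vector is obtained by adding to $e_j/r_j$ a suitable element of $F_{j-1}\oplus F_j$, with $F_{-1}=\{0\}$.

It remains to order the classes. Every block has odd length, so the even steps are outer in the even-numbered blocks and inner in the odd-numbered blocks. For odd steps the roles are reversed. List the blocks as follows:

$$\text{even steps: }1,0,3,2,5,4,\dots;\qquad \text{odd steps: }0,2,1,4,3,\dots.$$

Within each block retain the order of its classes.

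By Lemma 2.4(iii), an inner increment of block $j$ lies in $F_j$. It is thus orthogonal to the points of every other block. An outer increment of block $j$ is followed, in the relevant list, only by blocks numbered at least $j+2$, and it is orthogonal to those. Hence (T1) holds for both parities, while (T2) is inherited from the blocks.

Apply Lemma 2.5, and put

$$A_1=B_0^{1/2},\qquad A_2=B_1^{1/2},\qquad x^\dagger=-\tilde z_0.$$

By part (i) of that lemma, the iteration from $x_0=0$ is well defined and satisfies

$$x_n=x^\dagger+\tilde z_{2n},\qquad y_n=x^\dagger+\tilde z_{2n+1}.$$

Part (iv) gives the source condition. It also shows that $\operatorname{ran}A_1^*+\operatorname{ran}A_2^*$ is dense, so the solution is unique.

The bounded sequence $(\tilde z_k)$ is eventually orthogonal to each member of a set with dense span. It therefore converges weakly to zero. Together with (3.1) and Lemma 2.5(ii), this proves (ii) and (iii).

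For (iv), consider the mean $m_j$ of the vectors $\tilde z_{2n}$ with $2n\le a_{j+1}$. There are at least $a_{j+1}/2$ terms. By Lemmas 2.4(iv) and 2.5(ii), all but at most $\varepsilon_ja_{j+1}$ of them are within $2\varepsilon_j$ of $\tilde z_{a_{j+1}}$. The others are within distance 2. Thus

$$\|m_j\|\ge1-\varepsilon-6\varepsilon_j.$$

Since $\varepsilon_j\to0$ and the Cesàro means converge weakly to $x^\dagger$, they cannot converge strongly. □

The same example shows that summable anchoring does not help, even if the anchor is the solution itself.

**Corollary 3.2** *Let $(\rho_n)$ satisfy (1.2), and let $\alpha_n,\beta_n\in[0,1)$ with $\sum(\alpha_n+\beta_n)<\infty$. There is a uniquely solvable linear problem (1.5), with compact operators, and a choice of $x_0$ and $u$ for which the sequence generated by (1.3), (1.4) has no strongly convergent subsequence.*

*Proof* Use the problem of Theorem 3.1, with $x_0=0$ and $u=x^\dagger$. A $D$-step is positively homogeneous, so the errors of (1.3) are

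$$x_n-x^\dagger=\prod_{j<n}(1-\alpha_j)(1-\beta_j)\,\tilde z_{2n}.$$

The product has a positive limit. The errors therefore converge weakly to zero with norms bounded away from zero. □

We conclude with a positive result. Its proof tests the orbit against an iterate with a small residual, as in [12, 20].

**Theorem 3.3** *Suppose that (1.5) has a nonempty solution set $\Gamma$. Let $(x_n)$ be generated by (1.6) with any positive step sizes satisfying, for some $\delta>0$,*

$$\tau_n\|\nabla f(x_n)\|^2\le(4-\delta)f(x_n),\qquad \xi_n\|\nabla g(y_n)\|^2\le(4-\delta)g(y_n).$$

*Put*

$$\omega_n=\min\left\{\frac1{n+1},\ \frac{\tau_n}{\tau_0+\dots+\tau_n},\ \frac{\xi_n}{\xi_0+\dots+\xi_n}\right\}.$$

*If $\sum\omega_n=\infty$, then $x_n\to P_\Gamma x_0$ strongly.*

*In particular, this holds under (1.2) if both step sizes in (1.4) are capped at $M\log(n+2)$, for any $M>0$. At a zero gradient the cap itself is used.*

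*Proof* After a translation we may assume that $P_\Gamma x_0=0$. Then $b_1=b_2=0$ and $x_0\in\overline{\operatorname{ran}A^*}$. Set $e_n=\tau_nf(x_n)+\xi_ng(y_n)$. Expanding the squares gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-\delta e_n,\qquad \|x_n-y_n\|^2\le4e_n,\qquad \|y_n-x_{n+1}\|^2\le4e_n.$$

Hence $E=\sum e_n<\infty$, and $e_m/\omega_m\to0$ along a subsequence. For every $m$,

$$\langle x_0-x_m,x_m\rangle=\sum_{n<m}\Big(\tau_n\langle A_1x_n,A_1x_m\rangle+\xi_n\langle A_2y_n,A_2y_m\rangle+\langle y_n-x_{n+1},x_m-y_m\rangle\Big).$$

Applying the Cauchy–Schwarz inequality to the three sums yields

$$|\langle x_0-x_m,x_m\rangle|\le(2+2+4)\sqrt{E\,e_m/\omega_m}. \tag{3.2}$$

Moreover,

$$f(x_m)\le\frac{e_m}{\tau_0\omega_m},\qquad g(y_m)\le\frac{e_m}{\xi_0\omega_m},\qquad x_m-y_m\to0.$$

Thus $Ax_m\to0$ along the chosen subsequence, and consequently $\langle x_0,x_m\rangle\to0$ along it. By (3.2), $\|x_m\|\to0$ along this subsequence. Monotonicity of the norms gives convergence of the whole sequence.

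The step sizes (1.4) are at least $\delta/(2\|A\|^2)$. The capped ones are therefore bounded below, and $\omega_n\ge c/((n+1)\log(n+2))$ for some $c>0$. This proves the last assertion. □

**Remark 3.4** For one equation no cap is needed. If $A_2=0$, only the first sum in the preceding proof remains, and one may take $\omega_n=\tau_n/(\tau_0+\dots+\tau_n)$. Its series diverges by the Abel–Dini theorem, because the $\tau_n$ are bounded below. So the system of Theorem 3.1 is solved in norm if its two equations are combined into one and given a single self-adaptive step.

**Remark 3.5** The example in Theorem 3.1 depends on the relaxation sequence, and its step sizes are not estimated. We have not determined the fastest admissible growth of the cap in Theorem 3.3. The construction also uses the alternating order, and it does not decide the case in which the equation is selected at random at each step.
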